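# A Spectrum-Adaptive Stability Theorem for Box-Constrained Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-$r$ factorization of an $m\times n$ matrix ($m\le n$) with entries in $[-k,k]$, observed with adversarial noise on a uniformly random set $\Omega$. Wang and Xu (2012) bounded the root mean square error of the global optimum by the noise level plus a remainder of order $k(nr\log n/|\Omega|)^{1/4}$. The optimal worst-case remainder is $k\sqrt{nr/|\Omega|}$. For $|\Omega|\ge m\log^2n$, we prove that with high probability it can be replaced by $k\sqrt{nd/|\Omega|}$. Here $d\le3r$ counts the singular values that the noise can erase, plus the leverage in excess of what the sample supports. No incoherence or condition number is assumed. For incoherent rank-$r$ matrices, $d$ tends to zero with the noise. For these matrices we also prove a matching lower bound, matrix by matrix, for the worst optimal solution. It holds with constant probability, outside a constant-factor window of noise levels below which the remainder disappears. It assumes a sampling rate of at most $1/8$, noise no larger than the signal, slack in the box and, at intermediate noise, a flat last singular vector.

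## 1. Introduction

Recommender systems commonly predict ratings by fitting a low-rank matrix to the observed ones. Some ratings are wrong or malicious, so it matters how far errors in the data can move the fit. Wang and Xu (2012) showed that the global optimum moves by at most the noise level plus a remainder. Their remainder charges for all $r$ latent factors and persists when there is no noise.

This paper shows that only the factors which the data fail to resolve need to be paid for. Section 3 proves a stability theorem in which the rank is replaced by an *unresolved dimension*, which may be far smaller than one. Section 4 gives conditions under which the bound is attained for each individual matrix. Section 5 applies it to manipulated ratings.

Earlier work falls mainly into two groups. For bounded matrices, errors of order $k\sqrt{nr/|\Omega|}$ are known for several estimators, sometimes with extra logarithms (Keshavan et al., 2010; Negahban & Wainwright, 2012; Klopp, 2015; Liu & Weng, 2024). These bounds do not vanish with the noise.

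For $\mu$-incoherent matrices, exact recovery from $O(\mu nr\log n)$ noiseless entries was recently established (Hariri, 2026a,b; Yan et al., 2026). Errors proportional to small random noise are known under sampling conditions that involve the condition number (Chen et al., 2020).

The closest result in spirit is that of Chen and Li (2019), which adapts to the spectrum of a positive semidefinite matrix. We compare with it in Section 3.

## 2. Formulation

### 2.1. Matrix Factorization with Missing Data

Let $1\le r\le m\le n$ and $n\ge3$. Fix $Y\in\mathbb R^{m\times n}$ of rank at most $r$ with entries in $[-k,k]$. The set $\Omega$ is uniform among sets of entries of a given size, and $p=|\Omega|/(mn)$. We observe $\widehat Y=Y+E$ on $\Omega$. The noise $E$ is arbitrary and may depend on $\Omega$. Let $Y^*$ be any optimal solution of

$$\min_X\ \|P_\Omega(X-\widehat Y)\|_F\quad\text{subject to}\quad \operatorname{rank}X\le r,\quad \|X\|_\infty\le k,\tag{1}$$

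where $P_\Omega$ sets the entries outside $\Omega$ to zero. Put $\Delta=Y^*-Y$ and $\mathrm{RMSE}=\|\Delta\|_F/\sqrt{mn}$.

We write $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the largest absolute entry, the spectral norm and the nuclear norm. The matrix $A_{I\times J}$ is $A$ with the entries outside $I\times J$ set to zero. For an orthogonal projection $P$, put $P^\perp=\mathrm{Id}-P$. The positive constants $c,C$ are absolute, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.

### 2.2. The Unresolved Dimension

Let $Y=U\Sigma V^T$ be a compact SVD. List the singular values as $\sigma_1\ge\dots\ge\sigma_r\ge0$, padding with zeros if necessary. Let $\mathcal N,\mathcal M$ be the column and row spaces, with projections $P_{\mathcal N},P_{\mathcal M}$. Their diagonal entries $\ell_i,\ell'_j$ are the leverage scores.

Fix $\varepsilon\in(0,1)$ and put $\theta=c_0\varepsilon^4p/\log n$, where $c_0$ is a small absolute constant. For a noise level $\eta\ge0$, define

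$$\nu(\eta)=\max\Big\{\sum_lx_l:\ x\in[0,1]^r,\ \sum_lx_l\sigma_l^2\le\eta^2\Big\},$$

$$h=\sum_i\Big(\ell_i-\frac\theta{46}\Big)_++\sum_j\Big(\ell'_j-\frac\theta{46}\Big)_+ .$$

The **unresolved dimension** is $d=\nu(\eta)+h$.

The number $\nu$ counts, fractionally, the singular values that noise of energy $\eta^2$ can erase. It satisfies $\nu\le r$, and $\nu\le\eta^2/\sigma_r^2$ when $\sigma_r>0$. Also $h\le2r$. If $Y$ is $\mu$-incoherent, meaning $\ell_i\le\mu r/m$ and $\ell'_j\le\mu r/n$, then $h=0$ once $|\Omega|\ge C\varepsilon^{-4}\mu nr\log n$.

## 3. Stability

**Theorem 1.** *Suppose $|\Omega|\ge m\log^2n$. With probability at least $1-n^{-10}$, the following hold for every $E$ and every optimal solution of (1), with $\nu$ and $d$ evaluated at $\eta=\|P_\Omega E\|_F/\sqrt p$.*

*(a) We have*

$$\mathrm{RMSE}\le(2+\varepsilon)\frac{\|P_\Omega E\|_F}{\sqrt{|\Omega|}}+C_\varepsilon k\sqrt{\frac{nd}{|\Omega|}}.\tag{2}$$

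*(b) If $h=0$ and $\nu\le cp$, then $\mathrm{RMSE}\le C\|P_\Omega E\|_F/\sqrt{|\Omega|}$.*

*If only $|\Omega|\ge m\log n$ is assumed, the same holds with $\max\{d,1\}$ in place of $d$ in (2).*

#### Comparison with related work

Theorem 1 of Wang and Xu (2012) states that

$$\mathrm{RMSE}\le\frac{\|P_\Omega E\|_F}{\sqrt{|\Omega|}}+\frac{\|E\|_F}{\sqrt{mn}}+Ck\Big(\frac{nr\log n}{|\Omega|}\Big)^{1/4}.$$

Its proof takes $\widehat Y$ to be bounded and fixed before sampling. The two noise terms then have equal mean squares.

Standard tools improve this. For $|\Omega|\ge m\log n$, with probability at least $1-e^{-12n}$ and for all $E$,

$$\mathrm{RMSE}\le2\frac{\|P_\Omega E\|_F}{\sqrt{|\Omega|}}+Ck\sqrt{\frac{nr}{|\Omega|}}.\tag{3}$$

This is the counterpart for (1) of the logarithm-free rates of Klopp (2015) and Liu and Weng (2024). We prove it in Appendix E but do not regard it as new.

The contribution of Theorem 1 is to replace $r$ by $d$. For example, overestimating the rank of an incoherent matrix by one costs $k\sqrt{n/|\Omega|}$ on noiseless data, whatever $r$ is. The failure probability cannot stay at $e^{-n}$ when $d=0$, since for small $p$ a column is entirely missed with probability about $e^{-pm}$.

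Chen and Li (2019) bound all local minima of a regularized objective. Their bound charges for eigenvalues below a threshold of order at least $\|Y\|_\infty\sqrt{n/p}$, however small the noise is. Theorem 1 concerns global minima, but its spectral threshold shrinks with the noise.

#### Comparison with an oracle

Wang and Xu compare their bound with the error $\|P_\Omega E\|_F/\sqrt{|\Omega|}$ of the oracle of Candès and Plan (2010). If $h=0$, $\sigma_r>0$ and $|\Omega|\ge m\log^2n$, then (2) gives a purely multiplicative comparison at every noise level:

$$\mathrm{RMSE}\le\Big(2+\varepsilon+C_\varepsilon\frac{k\sqrt{n/p}}{\sigma_r}\Big)\frac{\|P_\Omega E\|_F}{\sqrt{|\Omega|}}.\tag{4}$$

Section 4 shows that the ratio $k\sqrt{n/p}/\sigma_r$ is necessary.

### 3.1. Proof of the Stability Theorem

The plan is to shrink a few rows and columns until both $Y$ and $Y^*$ have small leverage scores. The sample then controls the shrunken error with no term involving $k$. Only $O(d/\theta)$ rows and columns need shrinking, and the error on them has $O(nd)$ effective parameters. The box is used only on those rows and columns. Setting aside a few rows and columns is also central to the algorithm of Kelner et al. (2023).

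A *weighting* is a pair of diagonal matrices $D_1,D_2$ with entries in $[0,1]$. Let $I,J$ be the sets where their diagonals differ from $1$, and put

$$b=|I|+|J|,\qquad \alpha=\sum_{i\in I}\ell_i+\sum_{j\in J}\ell'_j\le\theta b/46+h.$$

Given a matrix $X$, we use the following notation:

- $Z=D_1(X-Y)D_2$, and $w$ is the largest Euclidean norm of a row or column of $Z$.
- $P,P'$ are the projections onto $D_1\mathcal N$ and $D_1\operatorname{col}(X)$.
- $Q,Q'$ are the projections onto $D_2\mathcal M$ and $D_2\operatorname{row}(X)$.

The weighting is *flat for $X$* if all diagonal entries of these four projections are at most $\theta$.

**Theorem 2 (Weighted partial observation).** *Let $\delta\in(0,1)$. With probability at least $1-n^{-12}$, for every $X$ and every weighting that is flat for $X$,*

$$(1-\delta)p\|Z\|_F^2\le\|P_\Omega Z\|_F^2+C\delta^{-3}\theta\log n\,\big(\|Z\|_F^2+bw^2\big).$$

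The next two lemmas are deterministic. In both, $X$ has rank at most $r$, $\lambda>0$, and $s=\#\{l\le r:\sigma_l^2<4\lambda\}$.

**Lemma 1.** *There is a weighting that is flat for $X$, with $w^2\le\theta\lambda$ and*

$$\theta b\le46h+20s+24\|Z\|_F^2/\lambda.$$

**Lemma 2.** *For any sets $I,J$, put $H=(X-Y)_{I\times J^c}$ and $\zeta=\|(X-Y)_{I^c\times J^c}\|_F$. Then*

$$\|HP_{\mathcal M}^\perp\|_*\le C\sqrt{s+\alpha+\zeta^2/\lambda}\;\big(\|H\|_F+\zeta\big).$$

**Lemma 3.** *Suppose $|\Omega|\ge m\log n$ and $r\le n\theta$. With probability at least $1-n^{-12}$, the following holds for all $I,J$, all $\rho\in[0,n]$, and all $q\in\{\theta,2\theta,\dots\}$ with $q\ge\theta(|I|+|J|)$. If $|\Omega|<m\log^2n$, we also require $q\ge1$.*

*Let $H$ have rank at most $2r$, vanish outside the rows $I$, and satisfy*

$$\|H\|_\infty\le1,\qquad\|H\|_F\le\rho,\qquad\|H_{I\times J^c}P_{\mathcal M}^\perp\|_*\le\sqrt q\,\rho.$$

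*Then $p\|H\|_F^2\le\|P_\Omega H\|_F^2+C_\varepsilon(\rho\sqrt{pnq}+nq)$.*

Lemmas 2 and 3 also hold with rows and columns exchanged, the latter on the same event. The proofs of Theorem 2 and the lemmas are in the appendices.

**Proof of Theorem 1.** Put $\delta=\varepsilon/20$. We work on the events of Theorem 2, of (3), of Lemma 3 when it applies, and of (7) below when $h=0$. Their total failure probability is at most $4n^{-12}\le n^{-10}$.

It suffices to treat any $\eta>0$ with $\|P_\Omega E\|_F\le\sqrt p\,\eta$. The noiseless case then follows by right-continuity of $\nu$. In particular $d\ge\nu>0$. Since $Y$ is feasible, optimality gives $\|P_\Omega\Delta\|_F\le2\sqrt p\,\eta$.

*Step 1: the weighted error.* Set $\lambda=\eta^2/(8d)$. Then $s<2d$. Otherwise, taking $x_l=2d/s$ on the $s$ smallest singular values would give $\nu\ge2d$.

Apply Lemma 1 to $X=Y^*$. It gives

$$bw^2\le\lambda\theta b\le86\lambda d+24\|Z\|_F^2\le11\eta^2+24\|Z\|_F^2.$$

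For small enough $c_0$, Theorem 2 therefore yields

$$(1-2\delta)\|Z\|_F^2\le p^{-1}\|P_\Omega Z\|_F^2+\delta\eta^2.\tag{5}$$

As $|Z_{ij}|\le|\Delta_{ij}|$, we get $\|Z\|_F^2\le5\eta^2=40\lambda d$. Lemma 1 now gives $\theta b\le Cd$, and hence $\alpha\le Cd$.

Since $Z=\Delta$ on $I^c\times J^c$, we have $\zeta\le\min\{\sqrt5\,\eta,\|\Delta\|_F\}$. Lemma 2 gives

$$\|\Delta_{I\times J^c}P_{\mathcal M}^\perp\|_*\le C\sqrt d\,\big(\|\Delta_{I\times J^c}\|_F+\zeta\big).\tag{6}$$

The analogous bound holds for $P_{\mathcal N}^\perp\Delta_{I^c\times J}$.

*Step 2: part (a).* We have $\nu\ge r-\operatorname{rank}Y$ and $h\ge\operatorname{rank}Y-n\theta/46$. If $r>n\theta$, then $d\ge r/2$ and (3) implies (2). If $b=0$, then $Z=\Delta$ and (5) implies (2). So assume $r\le n\theta$ and $b\ge1$.

Let $\bar d=d$ if $|\Omega|\ge m\log^2n$, and $\bar d=\max\{d,1\}$ otherwise. Define

$$H_1=(\mathrm{Id}-D_1^2)^{1/2}\Delta,\qquad H_2=D_1\Delta(\mathrm{Id}-D_2^2)^{1/2}.$$

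Then $\Delta_{ij}^2=Z_{ij}^2+(H_1)_{ij}^2+(H_2)_{ij}^2$ for every entry. Both matrices have rank at most $2r$ and entries bounded by $2k$. The matrix $H_1$ vanishes outside the rows $I$, and on $I\times J^c$ it is $\Delta$ with its rows shrunk. The same holds for $H_2$ with rows and columns exchanged.

Let $q$ be the least multiple of $\theta$ that is at least $C_1\bar d$, for a large absolute constant $C_1$. Since $\theta\le\theta b\le Cd$, we have $q\le C\bar d$. By (6), Lemma 3 applies to $H_1/(2k)$ and $H_2/(2k)$ with $\rho=\|\Delta\|_F/(2k)$. The arithmetic–geometric mean inequality then gives

$$\|H_a\|_F^2\le p^{-1}\|P_\Omega H_a\|_F^2+\delta\|\Delta\|_F^2+C_\varepsilon k^2n\bar d/p\qquad(a=1,2).$$

Adding these two inequalities to (5),

$$(1-4\delta)\|\Delta\|_F^2\le(4+\delta)\eta^2+C_\varepsilon k^2n\bar d/p.$$

Since $(4+\delta)/(1-4\delta)\le(2+\varepsilon)^2$, part (a) follows.

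*Step 3: part (b).* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of order at most $r$, each of norm at most $\theta$. If the sum has mean $p\,\mathrm{Id}$, then it is at least $(p/2)\mathrm{Id}$, except with probability $re^{-p/(8\theta)}$.

When $h=0$, apply this to $\sum_{j:(i,j)\in\Omega}V_jV_j^T$ for each $i$, where the $V_j^T$ are the rows of $V$. Do the same for each column. After the change of sampling model explained in Appendix A, with probability at least $1-n^{-12}$,

$$\|P_\Omega A\|_F^2\ge\tfrac p2\|A\|_F^2\quad\text{whenever }A=AP_{\mathcal M}\text{ or }A=P_{\mathcal N}A.\tag{7}$$

Put $H=\Delta_{I\times J^c}$ and $R=HP_{\mathcal M}^\perp$. Applying (7) to $H-R$, and then (6),

$$\|H\|_F\le\sqrt{2/p}\,\big(\|P_\Omega H\|_F+\|R\|_F\big)+\|R\|_F\le3\eta+C\sqrt{d/p}\,\big(\|H\|_F+\eta\big).$$

For $d\le cp$ this gives $\|H\|_F\le C\eta$. Symmetrically $\|\Delta_{I^c\times J}\|_F\le C\eta$, so $\|\Delta_{I^c\times[n]}\|_F\le C\eta$.

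Now apply Lemma 2 to the pair $(I,\emptyset)$. Again $s+\alpha+\zeta^2/\lambda\le Cd$, and the same computation gives $\|\Delta_{I\times[n]}\|_F\le C\eta$. Hence $\|\Delta\|_F\le C\eta$. ∎

## 4. Tightness for Individual Matrices

### 4.1. Lower Bound Theorem

Let $W(\eta)$ be the supremum of the RMSE over all $E$ with $\|P_\Omega E\|_F\le\sqrt p\,\eta$ and all optimal solutions of (1). Let $Y_{(l)}$ be the SVD of $Y$ truncated to $l$ terms. When $\sigma_r>0$, let $u,v$ be the $r$-th left and right singular vectors.

**Theorem 3.** *Suppose $nr\le|\Omega|\le mn/8$, $0<\eta\le\|Y\|_F$, and $\|Y_{(l)}\|_\infty\le k/2$ for all $l\le r$. Write $\nu=\nu(\eta)$. Put $\kappa=1$ if $\nu\ge1$, and $\kappa=\sqrt n\|v\|_\infty$ otherwise. With probability at least $1/2$, we have $W(3\eta)\ge\eta/\sqrt{mn}$ and, if $\nu\ge8p$,*

$$W(3\eta)\ge\frac{k}{16\kappa}\sqrt{\frac{n\nu}{|\Omega|}}.$$

Suppose in addition that $h=0$, $\sigma_r>0$ and $|\Omega|\ge m\log^2n$, with $\varepsilon$ fixed. Since $\nu(3\eta)\le9\nu(\eta)$, Theorems 1 and 3 determine the worst error up to constants, with probability at least $1/2-n^{-10}$.

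| Noise level | Order of $W(3\eta)$ |
|---|---|
| $\eta\le c\sqrt p\,\sigma_r$ | $\eta/\sqrt{mn}$ |
| $\sqrt{8p}\,\sigma_r\le\eta<\sigma_r$, with $\kappa=O(1)$ | $\big(1+k\sqrt{n/p}/\sigma_r\big)\,\eta/\sqrt{mn}$ |
| $\eta\ge\sigma_r$ | $\eta/\sqrt{mn}+k\sqrt{\nu(\eta)/(pm)}$ |

Taking $\eta=\sigma_r$ shows that the factor in (4) has the right order, with no condition on $v$.

### 4.2. Proof of the Lower Bound

**Proof of Theorem 3.** For $E=-\eta Y/\|Y\|_F$, the matrix $Y+E$ is feasible and fits the data exactly. By Markov's inequality, $\|P_\Omega E\|_F\le3\sqrt p\,\eta$ except with probability $1/9$. This gives the first bound.

For the second, we construct $Y_0$ and $B$ such that $Y_0\pm B$ are feasible and $P_\Omega B=0$. With $E=Y_0-Y$, both matrices are optimal, and one of them is at distance at least $\|B\|_F$ from $Y$. It suffices to arrange that

$$\mathbb E\|P_\Omega E\|_F^2\le p\eta^2,\qquad \Pr\Big(\|B\|_F^2\ge\frac{k^2n\nu}{256\kappa^2p}\Big)\ge\frac34.\tag{8}$$

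The total failure probability is then at most $1/9+1/9+1/4<1/2$.

*Case $\nu\ge1$.* Put $t=\lfloor\nu\rfloor$ and $Y_0=Y_{(r-t)}$, so that $\|Y_0-Y\|_F\le\eta$. Fix $t$ disjoint groups of $g=\lfloor1/(8p)\rfloor$ rows. They fit because $pm\ge r$.

Call a pair consisting of a group and a column *empty* if it contains no observation. Let $B$ equal $k/2$ on the empty pairs and zero elsewhere. Then $\operatorname{rank}B\le t$. Each pair is nonempty with probability at most $gp\le1/8$. So with probability at least $3/4$, at least half the pairs are empty. In that event $\|B\|_F^2\ge k^2gtn/8$, which gives (8).

*Case $8p\le\nu<1$.* Here $\nu=\eta^2/\sigma_r^2$. Let $I$ consist of the $g=\lfloor\nu/(8p)\rfloor$ rows with the smallest $|u_i|$. Then $\sum_{i\in I}u_i^2\le g/m\le gp$. Obtain $v'$ from $v$ by zeroing each coordinate whose column has an observation in the rows $I$. Set

$$Y_0=Y_{(r-1)}+\sigma_ruv'^T,\qquad B=\frac{k}{2\|v\|_\infty}\mathbf 1_Iv'^T.$$

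The matrices $Y_0\pm B$ have rank at most $r$. They lie in the box, because each column of $Y_0$ is a column of $Y$ or of $Y_{(r-1)}$.

Two distinct entries are both observed with probability at most $p^2$. Therefore

$$\mathbb E\|P_\Omega E\|_F^2\le\sigma_r^2\Big(gp^2+p\sum_{i\in I}u_i^2\Big)\le2gp^2\sigma_r^2\le p\eta^2.$$

Finally $\mathbb E(1-\|v'\|^2)\le gp\le1/8$, so $\|v'\|^2\ge1/2$ with probability at least $3/4$. In that event $\|B\|_F^2\ge k^2gn/(8\kappa^2)$, which gives (8). ∎

**Remark 1.** The term $h$ cannot be dropped. Let $nr\le|\Omega|\le mn/8$, $Y=\frac k2\sum_{i\le r}e_ie_i^T$ and $E=0$, so that $\nu=0$. With probability at least $3/4$, the matrix $Y_0=P_\Omega Y$ has rank at most $r/2$. The first construction, with $t=\lceil r/2\rceil$, then gives an optimal solution with RMSE at least $ck\sqrt{nr/|\Omega|}$, with overall probability at least $1/2$.

## 5. Robustness against Manipulators

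In the targeted attack of Wang and Xu (2012), $n_e$ of the $n$ users are fake. Each agrees with a column of the low-rank matrix $Y$ except in at most $s_{\max}$ ratings, which move by at most $2k$. Thus $\|P_\Omega E\|_F\le2k\sqrt{s_{\max}n_e}$, and (4) gives the following.

**Proposition 1.** *Suppose $h=0$, $\sigma_r>0$ and $|\Omega|\ge m\log^2n$. With probability at least $1-n^{-10}$, for every choice of the altered ratings,*

$$\mathrm{RMSE}\le C_\varepsilon k\Big(1+\frac{k\sqrt{n/p}}{\sigma_r}\Big)\sqrt{\frac{s_{\max}n_e}{|\Omega|}}.$$

Unlike their Proposition 3, this bound has no term independent of the size of the attack.

## 6. Concluding Discussion

Beyond the noise level, box-constrained factorization pays at most $O(k^2n/|\Omega|)$ in mean square error for each unresolved dimension. Under the conditions of Section 4, this price is attained.

The lower bound concerns program (1), and other estimators may do better. We have not shown that $h$ is sharp for every coherent matrix, and we do not address the computation of a global optimum.

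# Appendices

## A. Proof of Theorem 2: Weighted Partial Observation

We compute probabilities with each entry observed independently with probability $p$. Such a sample has exactly $pmn$ entries with probability at least $1/(mn+1)\ge n^{-3}$, and it is then uniform. So a failure probability of $n^{-15}$ here gives $n^{-12}$ in our model.

The proof is a compression argument in the sense of Littlestone and Warmuth (1986), carried out at all scales. It borrows three ideas:

- telescoping by convexity, as in van Handel (2018);
- counting level sets, as in Haviv and Regev (2016);
- entrywise strong convexity of the negative log-determinant, from Christiano (2014) and Moridomi et al. (2017).

Let $T=\{2^l:l\in\mathbb Z,\ 2^l\ge1/n\}$. The following two lemmas are proved in Appendix B.

**Lemma A.1 (Coding).** *Let $K$ be a finite-dimensional compact convex set and $S$ a set of entries. Let $\Lambda:K\to[-1,1]^S$ be linear. Let $\Phi:K\to[0,A]$ be continuous, with*

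$$\tfrac12\Phi(x)+\tfrac12\Phi(x')-\Phi\big(\tfrac{x+x'}2\big)\ge\|\Lambda x-\Lambda x'\|_\infty^2.\tag{A.1}$$

*For each $z\in\Lambda K$ there are sets $S_t\subseteq S$, for $t\in T$ with $t\le1$, such that $\sum_tt^2|S_t|\le A$. Given $t,K,\Lambda,\Phi$, the records $(i,j,\lfloor z_{ij}/t\rfloor)$ for $(i,j)\in S_t$ determine an entrywise $2t$-approximation of $z$.*

**Lemma A.2 (Weighted projections).** *Fix a subspace $\mathcal A$ of $\mathbb R^m$ or $\mathbb R^n$. Consider the projections onto $D\mathcal A$, where $D$ is diagonal with entries in $[0,1]$ and at most $b$ diagonal entries differ from $1$. They can be covered by $n^{C(b+1)}$ classes of Frobenius diameter at most $n^{-2}$.*

**Proof of Theorem 2.** Assume $Z\ne0$. Then $P$ or $P'$ is nonzero, so $\theta\ge1/n$. Besides flatness, we use only the identities

$$P^\perp Z=P^\perp ZQ',\qquad ZQ^\perp=P'ZQ^\perp.$$

They hold because $P^\perp D_1Y=0$ and $YD_2Q^\perp=0$. These identities and the claim are homogeneous in $Z$, so we may rescale $Z$ to have $5\theta(\|Z\|_F^2+bw^2)=1$.

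*Step 1: decomposition.* In each class of Lemma A.2 that has a member with diagonal at most $\theta$, fix one such member in advance. Let $\tilde P,\tilde Q$ be the members that represent $P,Q$. Then

$$Z=\tilde PZ+Z\tilde Q+M+R,\qquad M=P^\perp ZQ^\perp-PZQ,$$

where $\|R\|_\infty\le2n^{-2}\|Z\|_F\le2/n$. By the first identity,

$$M=\begin{pmatrix}P^\perp Z&-PZ\end{pmatrix}\begin{pmatrix}Q'Q^\perp\\ Q\end{pmatrix}.$$

The left factor has Frobenius norm $\|Z\|_F$. Each column of the right factor has squared norm at most $5\theta$, because $\|Q'Q^\perp e_j\|\le\|Q'e_j\|+\|Qe_j\|\le2\sqrt\theta$. Rescaling the factors, and repeating the argument for the transpose, gives

$$M_{ij}=\langle f_i,g_j\rangle=\langle f'_i,g'_j\rangle,\qquad\|g_j\|,\|f'_i\|\le1,\qquad\sum_i\|f_i\|^2\le1,\quad\sum_j\|g'_j\|^2\le1.$$

*Step 2: blocks.* We split $Z\tilde Q$, $\tilde PZ$ and $M$ into blocks to which Lemma A.1 applies. Each block has a level $\beta\in T$ with $\beta\le1$.

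A row $z$ of $Z\tilde Q$ is a block of level $\beta$ if $\beta/2<\sqrt\theta\|z\|\le\beta$. Take

$$K=\{x\in\operatorname{range}\tilde Q:\theta\|x\|^2\le\beta^2\},\qquad\Lambda x=x,\qquad\Phi(x)=4\theta\|x\|^2.$$

On the range of $\tilde Q$ we have $\|x\|_\infty^2\le\theta\|x\|^2$. So (A.1) holds, with $A=4\beta^2$. The columns of $\tilde PZ$ are treated in the same way. These blocks have levels at most $2\sqrt\theta\,w$, and their squared levels sum to at most $8\theta\|Z\|_F^2\le2$.

For $M$, the blocks of level $\beta$ are the two rectangles

$$\{i:\tfrac\beta2<\|f_i\|\le\beta\}\times\{j:\|g'_j\|>\tfrac\beta2\},\qquad\{i:\|f_i\|>\beta\}\times\{j:\tfrac\beta2<\|g'_j\|\le\beta\}.$$

They partition the entries with $\min\{\|f_i\|,\|g'_j\|\}\in(\beta/2,\beta]$. Let $n_\beta$ count the vectors $f_i,g'_j$ of norm above $\beta/2$. Each rectangle has $n_0\le n_\beta$ rows and columns in total, and $\sum_\beta\beta^2n_\beta\le11$.

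For such a rectangle, let $K$ be the positive semidefinite matrices of order $n_0$ with diagonal at most $1$. Let $\Lambda x$ be $\beta$ times the off-diagonal block of $x$. One of the two factorizations shows that the block of $M$ lies in $\Lambda K$. Take

$$\Phi(x)=32\beta^2\big(n_0\log2-\log\det(\mathrm{Id}+x)\big).$$

Hadamard's inequality gives $0\le\Phi\le32\beta^2n_0$.

To check (A.1), put $\Gamma=\mathrm{Id}+x$. The second derivative of $-\log\det$ at $\Gamma$ in a symmetric direction $H$ is $\|\Gamma^{-1/2}H\Gamma^{-1/2}\|_F^2$. This is at least $H_{ij}^2/(\Gamma_{ii}\Gamma_{jj})\ge H_{ij}^2/4$ for all $i,j$. A function on $[0,1]$ with second derivative at least $a$ has midpoint gap at least $a/8$. This proves (A.1).

*Step 3: words.* Use an alphabet consisting of the integers in $[-2n,2n]$ and a delimiter. For each $t\in T$, write a word that lists every nonempty block of level $\beta\ge t$. For each block it gives the type, the exponent of $\beta$, the index of the row or column (or the index sets of the rectangle), and the records from Lemma A.1. If a row or column block occurs, the word also names $b,\tilde P,\tilde Q$, using $C(b+1)$ symbols.

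Let $L_t$ be the length of the word. It is zero for $t>1$. Since $\sum_{t\le\beta}t^2\le\frac43\beta^2$, Step 2 and Lemma A.1 give

$$\sum_{t\in T}t^2L_t\le C+C(b+1)\theta w^2\le C.\tag{A.2}$$

Let $F_t$ be the sum of the decoded blocks. It is determined by $t$ and the word, through a rule that does not depend on $\Omega$. Empty or invalid words decode to zero. In each of $\tilde PZ$, $Z\tilde Q$ and $M$, the blocks are disjoint and the omitted entries have size at most $t/2$. Together with $\|R\|_\infty\le2t$, this gives $\|Z-F_t\|_\infty\le8t$.

*Step 4: level sets.* Put $\gamma=\delta/5$. For a fixed set $\mathcal S$ of entries, Chernoff's bound gives, except with probability $e^{-x}$,

$$|\mathcal S\cap\Omega|\ge p|\mathcal S|-\sqrt{2p|\mathcal S|x}\ge(1-\gamma)p|\mathcal S|-x/(2\gamma).$$

There are at most $(5n)^L$ words of length $L$ and $O(\log n)$ scales $t\le1$. Each decoded matrix $F$ has at most $mn$ nonempty level sets $\{|F_{ij}|>y\}$. Take $x=CL\log n$ and a union bound over $L\ge1$. With probability at least $1-n^{-15}$, every level set from a word of length $L$ satisfies

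$$|\mathcal S\cap\Omega|\ge(1-\gamma)p|\mathcal S|-C\gamma^{-1}L\log n.$$

Write $\mathcal S(y)=\{(i,j):|Z_{ij}|>y\}$. For $y\ge16/(\gamma n)$, let $t(y)$ be the largest $t\in T$ with $8t\le\gamma y$. The level set of $F_{t(y)}$ at height $y$ contains $\mathcal S((1+\gamma)y)$ and is contained in $\mathcal S((1-\gamma)y)$. Hence

$$|\mathcal S((1-\gamma)y)\cap\Omega|\ge(1-\gamma)p\,|\mathcal S((1+\gamma)y)|-C\gamma^{-1}L_{t(y)}\log n.$$

For smaller $y$, the same inequality holds with $mn$ as the subtracted term.

Multiply by $2y$ and integrate over $y>0$. The values of $y$ with $t(y)=t$ lie below $16t/\gamma$, so (A.2) gives

$$\frac{\|P_\Omega Z\|_F^2}{(1-\gamma)^2}\ge\frac{1-\gamma}{(1+\gamma)^2}\,p\|Z\|_F^2-C\gamma^{-3}\log n.$$

Finally $(1-\gamma)^3/(1+\gamma)^2\ge1-5\gamma$. Undoing the rescaling proves the theorem. ∎

## B. Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** For a set $S'\subseteq S$ and a scale $t$, minimize $\Phi$ over those $x\in K$ with

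$$t\lfloor z_{ij}/t\rfloor\le(\Lambda x)_{ij}\le t\lfloor z_{ij}/t\rfloor+t\quad\text{for all }(i,j)\in S'.$$

The feasible set is nonempty, compact and convex. It can only shrink when $S'$ grows or $t$ is halved. By (A.1), all minimizers have the same image under $\Lambda$, so the records determine this image.

Start with $t=1$ and $S'=\emptyset$. While the image differs from $z$ by more than $2t$ at some entry, add that entry to $S'$. When no such entry remains, set $S_t=S'$, halve $t$, and continue.

Let $x,x'$ be minimizers before and after an addition. Then $\|\Lambda x-\Lambda x'\|_\infty\ge t$. Their midpoint was feasible before the addition, so (A.1) gives $\Phi(x')-\Phi(x)\ge2t^2$. If $a_t$ entries are added at scale $t$, it follows that $\sum_tt^2a_t\le A/2$. Thus $\sum_tt^2|S_t|\le\frac43\sum_tt^2a_t\le A$. ∎

**Proof of Lemma A.2.** Fix the positions of the zero weights and of the $b'\le b$ weights in $(0,1)$. There are at most $(2n+1)^b$ choices. If $b'=0$, the projection is determined.

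Otherwise, let $B$ be a basis matrix of the subspace obtained from $\mathcal A$ by zeroing the coordinates of weight zero. The projection is $DB(B^TD^2B)^{-1}B^TD$. Its entries have the form $f_{ij}/g$, where $g>0$ and $f_{ij},g$ are polynomials of degree at most $2n$ in the $b'$ weights. The signs of $n^3f_{ij}-ag$, for integers $|a|\le n^3$, determine every entry to within $n^{-3}$.

By Warren's theorem, $N\ge b'$ polynomials of degree at most $2n$ in $b'$ variables have at most $(CnN)^{b'}$ sign patterns, zeros included (see Goldberg & Jerrum, 1995). Here $N=O(n^5)$, which proves the lemma. ∎

## C. Proof of Lemma 1: Few Weights Suffice

Cohen et al. (2015) reduce the leverage scores of a rank-$r$ matrix to $\theta$ by shrinking $O(r/\theta)$ rows. We need a count that does not involve $r$. It comes from the closeness of the weighted subspaces of $X$ and $Y$. Write $\alpha=\alpha_I+\alpha_J$ for the row and column parts of $\alpha$.

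**Lemma C.1 (Subspace stability).** *Let $\operatorname{rank}X\le r$. For any weighting, put $\omega=s+2\alpha+\|Z\|_F^2/\lambda$. Then $\operatorname{tr}(PP')\ge r-\omega$, and hence $\|P-P'\|_F^2\le2\omega$. The same holds for $Q,Q'$.*

**Proof.** The matrix $\mathrm{Id}-U^TD_1^2U$ is positive semidefinite with trace at most $\alpha_I$. So at most $2\alpha_I$ singular values of $D_1U$ are below $1/\sqrt2$. Raise them to $1/\sqrt2$, and do the same for $D_2V$.

This changes $Y'=D_1YD_2$ by a matrix of rank at most $2\alpha$. The result has $l$-th singular value at least $\sigma_l/2$. Thus $Y'$ has at least $r-s-2\alpha$ singular values of size at least $\sqrt\lambda$.

Let $P_0$ project onto the corresponding left singular vectors. Then $P_0\preceq P$ and $\lambda P_0\preceq Y'Y'^T$. Since $P'^\perp Y'=-P'^\perp Z$,

$$\operatorname{tr}(PP')\ge\operatorname{tr}P_0-\operatorname{tr}(P_0P'^\perp)\ge r-s-2\alpha-\|Z\|_F^2/\lambda.\qquad∎$$

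**Proof of Lemma 1.** *Step 1: zero weights.* For a set $S$ of rows, let $f(S)$ be the sum of the dimensions of $\mathcal N$ and $\operatorname{col}(X)$ after the coordinates in $S$ are deleted. Let $S_0$ be an inclusion-maximal minimizer of $f(S)+\theta|S|$. Then

$$\theta|S_0|\le f(\emptyset)-f(S_0).\tag{C.1}$$

Moreover, there is $\gamma>0$ such that $\theta|S|-f(S_0)+f(S_0\cup S)\ge\gamma$ for every nonempty $S$ disjoint from $S_0$. Give the rows in $S_0$ weight zero, and do the same for columns.

*Step 2: positive weights.* We use a log-determinant potential of the kind used by Barthe (1998). Give the remaining rows and columns weights $e^{x_i/2}$ and $e^{y_j/2}$, with $x,y\le0$. Let $B,B'$ be basis matrices of the two subspaces with $S_0$ deleted. Writing $e^x$ for the diagonal matrix with entries $e^{x_i}$, put

$$\phi(x)=\log\det(B^Te^xB)+\log\det(B'^Te^xB')-\theta\sum_ix_i.$$

Define $\psi(y)$ in the same way for columns. We claim that $\phi(x)+\psi(y)+\|Z\|_F^2/\lambda$ attains its minimum.

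Choose a row basis $\mathcal B$ of $B$ greedily, in decreasing order of $x_i$. By the Cauchy–Binet formula, $\log\det(B^Te^xB)\ge\sum_{i\in\mathcal B}x_i-O(1)$, with a constant independent of $x$. Let $S(t)=\{i:x_i<-t\}$. By the greedy choice, $|\mathcal B\cap S(t)|$ is the rank lost on deleting the rows $S(t)$. The same argument applies to $B'$, so

$$\phi(x)\ge\int_0^\infty\big(\theta|S(t)|-f(S_0)+f(S_0\cup S(t))\big)\,dt-O(1)\ge\gamma\|x\|_\infty-O(1).$$

The function $\psi$ grows in the same way, which proves the claim.

At a minimizer, the derivative in $x_i$ gives

$$P_{ii}+P'_{ii}+\|Z_{i\cdot}\|^2/\lambda\le\theta,$$

with equality when $x_i<0$. On $S_0$ the left side is zero. Together with the column version, this proves flatness and $w^2\le\theta\lambda$.

*Step 3: counting.* Sum the equalities over $I\setminus S_0$, add (C.1), and use $\operatorname{tr}P+\operatorname{tr}P'=f(S_0)$. This gives

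$$\theta|I|\le\Big(\dim\mathcal N-\sum_{i\notin I}P_{ii}\Big)+\Big(r-\sum_{i\notin I}P'_{ii}\Big)+\|Z\|_F^2/\lambda.$$

A leverage score is the maximum of $a_i^2/\|a\|^2$ over the subspace, so $P_{ii}\ge\ell_i$ for $i\notin I$. Hence the first bracket is at most $\alpha_I$, and so is $\sum_{i\in I}P_{ii}$.

By Lemma C.1, $r-\operatorname{tr}P'\le\omega$ and

$$\sum_{i\in I}P'_{ii}\le2\sum_{i\in I}P_{ii}+2\|P-P'\|_F^2\le2\alpha_I+4\omega.$$

So the second bracket is at most $2\alpha_I+5\omega$. Adding the column version,

$$\theta b\le3\alpha+10\omega+2\|Z\|_F^2/\lambda=23\alpha+10s+12\|Z\|_F^2/\lambda.$$

Substituting $\alpha\le\theta b/46+h$ completes the proof. ∎

## D. Proof of Lemma 2: The Exceptional Rows

Use the weighting that is zero on $I,J$ and one elsewhere. Then $\|Z\|_F=\zeta$. Let $\omega$ be as in Lemma C.1. We split $H=HQ'+HQ'^\perp$.

Since $\operatorname{rank}Q\le\dim\mathcal M$ and $Q^\perp D_2V=0$,

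$$\|QP_{\mathcal M}^\perp\|_F^2\le\|Q^\perp V\|_F^2\le\|V-D_2V\|_F^2\le\alpha.$$

Lemma C.1 therefore gives

$$\|HQ'P_{\mathcal M}^\perp\|_*\le\|H\|_F\|Q'P_{\mathcal M}^\perp\|_F\le(\sqrt{2\omega}+\sqrt\alpha)\|H\|_F.$$

Next, $XD_2Q'^\perp=0$, so $(X-Y)D_2Q'^\perp=UF$ for some matrix $F$. Then $HQ'^\perp=(\mathrm{Id}-D_1)UF$ and $\|D_1UF\|_F\le\zeta$.

Split $F=F_1+F_2$ along the eigenspaces of $U^TD_1U$ with eigenvalues at least $1/2$ and below $1/2$, respectively. Then $\|F_1\|_F\le\sqrt2\zeta$ and $\operatorname{rank}F_2\le2\alpha$.

Since $\|(\mathrm{Id}-D_1)U\|_F^2\le\alpha$, the matrix $(\mathrm{Id}-D_1)UF_1$ has nuclear norm at most $\sqrt{2\alpha}\,\zeta$. Its Frobenius norm is at most $\sqrt2\zeta$. So $(\mathrm{Id}-D_1)UF_2$ has Frobenius norm at most $\|H\|_F+\sqrt2\zeta$, and nuclear norm at most $\sqrt{2\alpha}$ times that.

Multiplying by $P_{\mathcal M}^\perp$ does not increase the nuclear norm. Adding the three bounds proves the lemma. ∎

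## E. Proofs of Lemma 3 and Inequality (3)

Let $G$ have independent random signs on $\Omega$ and zeros elsewhere. We use two standard facts.

First, let $\mathcal C$ be a fixed class of matrices with $\|H\|_\infty\le1$ and $\|H\|_F\le\rho$. Except with probability $e^{-x}$,

$$\sup_{H\in\mathcal C}\big(p\|H\|_F^2-\|P_\Omega H\|_F^2\big)\le C\Big(\mathbb E\sup_{H\in\mathcal C}|\langle G,H\rangle|+\rho\sqrt{px}+x\Big).\tag{E.1}$$

Indeed, the left side is a supremum of sums of independent centered terms bounded by $1$, with total variance at most $p\rho^2$. Talagrand's inequality (Klein & Rio, 2005) bounds it by twice its mean plus $C(\rho\sqrt{px}+x)$. Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the mean, because $z\mapsto z^2$ is $2$-Lipschitz on $[-1,1]$.

Second, for a matrix with i.i.d. centered entries, the expected spectral norm is at most a constant times the expected largest row or column norm (Seginer, 2000). The squared row and column norms of $G$ are binomial. So for fixed $I,J$,

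$$\mathbb E\|G_{I\times J}\|_2\le C\sqrt{p(|I|+|J|)+\log n}.\tag{E.2}$$

In particular $\mathbb E\|G\|_2\le C\sqrt{pn}$, because $pn\ge\log n$.

**Proof of (3).** Apply (E.1) to matrices of rank at most $2r$, with $x=Cn$ and with $\rho$ ranging over the powers of two in $[1,2n]$. The expectation is at most $C\rho\sqrt{pnr}$. For $H=\Delta/(2k)$ this gives

$$p\|H\|_F^2\le\|P_\Omega H\|_F^2+C\big(\|H\|_F\sqrt{pnr}+nr\big).$$

Thus $\sqrt p\|\Delta\|_F\le\|P_\Omega\Delta\|_F+Ck\sqrt{nr}$. Now use $\|P_\Omega\Delta\|_F\le2\|P_\Omega E\|_F$. ∎

**Proof of Lemma 3.** Write $q=\theta t$, where $t\ge|I|+|J|$ is a positive integer. Since $nq\ge n\theta\ge1$, it suffices to treat $\rho$ equal to a power of two in $[1,2n]$. Fix $I,J,t,\rho$. For $H$ as in the lemma,

$$\langle G,H\rangle=\langle G_{I\times[n]}P_{\mathcal M},H_{I\times J^c}\rangle+\langle G,H_{I\times J^c}P_{\mathcal M}^\perp\rangle+\langle G_{I\times J},H_{I\times J}\rangle.$$

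We bound the expected supremum of the absolute value of each term.

- The first is at most $\rho\sqrt{ptr}\le\rho\sqrt{pnq}$, because $r\le n\theta$.
- The second is at most $\sqrt q\,\rho\,\mathbb E\|G\|_2\le C\rho\sqrt{pnq}$.
- If $q\ge1$, then (E.2) bounds the third by $C\rho\sqrt{r(pt+\log n)}\le C\rho\sqrt{pnq}$. Here we used $r\log n\le n\theta\log n\le pn$.
- If $q<1$, then $pn\ge\log^2n$. Since $\|H\|_\infty\le1$, the third is at most $pt^2\le pq/\theta^2\le C_\varepsilon nq$.

Now apply (E.1) with $x=C_\varepsilon nq$. This gives the claimed inequality for the fixed $I,J,t,\rho$.

For each $t$, there are at most $\min\{(2n+1)^t,4^n\}$ pairs $(I,J)$ and $O(\log n)$ values of $\rho$. If $pn\ge\log^2n$, then $nq\ge c_\varepsilon t\log n$. If $q\ge1$, then $nq\ge\max\{n,t\}$. In either case, for large enough $C_\varepsilon$, the failure probabilities sum to at most $n^{-15}/2$.

The version with rows and columns exchanged is proved in the same way, with $P_{\mathcal N}$ in place of $P_{\mathcal M}$. ∎
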